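\documentclass[preprint,11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rlfa}{\rho_{\mathrm{LFA}}}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}

\begin{frontmatter}

\title{When is the local Fourier analysis exact? Corners, cracks and jumping coefficients on Cartesian grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the local Fourier analysis (LFA) is exact for diffusion problems on unions of grid-aligned cubes, with a coefficient that is constant on each cube and with Dirichlet and Neumann conditions. The multigrid methods use multilinear interpolation and Jacobi or multicolor point smoothing, with no special treatment of boundaries or interfaces. We prove that the LFA is exact for all these methods if and only if the differential problem has no corner (in higher dimensions, edge) singularity, whatever the size of the jumps. For symmetric V-cycles we also identify the limit of the convergence factor in the singular case, as the coarsest mesh is refined, uniformly in the number of levels. In two dimensions this limit depends on the domain, the coefficient and the boundary conditions only through the singular exponents. For $\nu$ damped Jacobi steps and a fixed number of levels, an exponent $\gamma\in(0,1)$ contributes a factor of exact order $\nu^{-\gamma}$, whereas the LFA predicts $O(\nu^{-1})$.
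\end{abstract}

\begin{keyword}
Local Fourier analysis \sep multigrid \sep corner singularities \sep discontinuous coefficients \sep transplantation
\end{keyword}

\end{frontmatter}

\section{Introduction}

Since the work of Brandt~\cite{Bra77}, the local Fourier analysis (LFA) has been the main quantitative tool in the design of geometric multigrid methods. It replaces the given problem by one with constant coefficients on an infinite grid, so one has to ask when the resulting convergence factor is the true one. For model problems on rectangles this is classical~\cite{ST82}. Rodrigo, Gaspar and Zikatanov~\cite{RGZ} used odd and even extensions to justify the LFA on a cube with constant coefficients and Dirichlet, Neumann or mixed conditions. On general domains the predicted two-level factors are attained if extra work is done near the boundary~\cite{Bra94}; see also~\cite{Ste90}. Without it, re-entrant corners are known to affect the convergence~\cite{ST82,Braess84}. The general theory then gives bounds with unspecified constants~\cite{BP93,Bre02} and relates the effect of smoothing to elliptic regularity~\cite{DMP88}. For jumping coefficients there are variants of the LFA that analyze a periodic repetition of the coefficient~\cite{BR18,KRGO}.

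We study the unmodified standard cycles on arbitrary unions of grid-aligned cubes, allowing cracks, mixed boundary conditions and a different coefficient on each cube. For this class we find the range of validity of the LFA. If the differential problem has no singularity along a face of codimension two, then on every mesh the spectrum of every cycle lies in the spectrum predicted for the Laplacian, and it fills that set in the limit (Theorem~\ref{t:regular}). Otherwise, the prediction for Jacobi V-cycles is wrong by a factor that tends to infinity with the number of smoothing steps (Theorem~\ref{t:dichotomy}).

For symmetric V-cycles we also find what replaces the prediction (Theorem~\ref{t:limit}). In two dimensions, each such cycle with $J+1$ levels has a function $\varrho_J$ of one variable such that, for every problem in the class and uniformly in $J$,
\begin{equation}\label{e:main}
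\lim_{H\to0}\rho(E)=\max\bigl\{\rlfa,\ \varrho_J(\gamma_1),\dots,\varrho_J(\gamma_k)\bigr\}.
\end{equation}
Here $E$ is the error operator, $H$ is the coarsest mesh size and $\gamma_1,\dots,\gamma_k\in(0,1)$ are the singular exponents of the problem. Thus the cycle does not distinguish between a re-entrant corner, a change of boundary condition and a crossing of interfaces that have the same exponent. In some cases this holds on every mesh and for nonsymmetric cycles as well. For example, the L-shaped domain and the checkerboard with contrast $3$ produce exactly the same eigenvalues outside the LFA spectrum (Section~\ref{s:examples}).

Our approach is to fold the problem onto one cube, which replaces the signs of the odd and even extensions in~\cite{RGZ} by orthogonal matrices. Folding is the device behind transplantation proofs of isospectrality~\cite{Ber92,LPP06}. We combine it with the normal form of two subspaces~\cite{Hal69}, a variational formula of the type given in~\cite{XZ02}, and IMS localization~\cite{CFKS}. The reduction to corner problems has a counterpart in the theory of finite sections of Toeplitz operators~\cite{BS06}.

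\section{Preliminaries}

\subsection{The diffusion problem and its discretization}

Let $d\ge2$ and let $\Omega\subset\R^d$ be a finite union of unit cubes $K$ with integer vertices, called \emph{blocks}. We consider
\begin{equation}\label{e:pde}
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad \alpha=\alpha_K>0\ \text{ on }K.
\end{equation}
Each facet of each block is either \emph{joined} to the adjacent block or carries a homogeneous Dirichlet or Neumann condition. Adjacent blocks need not be joined, so cracks are allowed. We assume that every block is connected through joins to a Dirichlet facet.

Let $H=1/n$, where $n\ge1$ is a power of two, and let $h_l=2^{-l}H$ for $l=0,\dots,J$, where $J\geq1$. The space $V_l$ consists of the functions that are continuous and piecewise multilinear on the mesh of size $h_l$ in each block, agree on joined facets, and vanish on Dirichlet facets. Put $a(u,v)=\int\alpha\nabla u\cdot\nabla v$. We treat two choices of the discrete form $a_l$ on $V_l$ together:
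\begin{itemize}
\item $a_l=a$, which gives finite elements with Galerkin coarse operators;
\item $a_l$ is $a$ evaluated by the trapezoidal rule on each cell, which gives the $(2d+1)$-point scheme, rediscretized on each level.
\end{itemize}
On a cell, $|\nabla u|^2$ is convex in each variable. Hence, in both cases,
\begin{equation}\label{e:forms}
a\le a_l\le Ca\ \text{ on }V_l,\qquad a_l\le a_{l-1}\ \text{ on }V_{l-1},
\end{equation}
as quadratic forms. We abbreviate $a_l(u,u)$ to $a_l(u)$. Let $(u,v)_l$ be the trapezoidal approximation of $\int\alpha uv$, and define $A_l$ by $(A_lu,v)_l=a_l(u,v)$. A star denotes the adjoint for the products $(\cdot,\cdot)_l$.

\subsection{Multigrid cycles and their symbols}

The prolongation $P_l:V_{l-1}\to V_l$ is the inclusion. The restriction is $P_l^*$, which is full weighting where $\alpha$ is constant. The operator $P_l^\dagger=A_{l-1}^{-1}P_l^*A_l$ is the adjoint of $P_l$ for the forms $a_{l-1}$ and $a_l$. A \emph{relaxation step} is an operator
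\[
I-RA_l,\qquad R=\omega h_l^2Z,
\]
where $\omega\in\R$ and $Z$ multiplies nodal values by the indicator of a union of parity classes of $x/h_l\in\mathbb{Z}^d$. The diagonal of the stiffness matrix is a fixed multiple of $h_l^{-2}$ times the lumped mass matrix, also at boundaries and interfaces. Therefore products of such steps include weighted Jacobi, polynomial smoothers, red-black relaxation and $2^d$-color Gauss--Seidel.

A \emph{cycle} is given by $J$, an index $\mu\ge1$, and two products $S_l$, $S_l'$ of relaxation steps, chosen in the same way on all levels. Its error operator is $E=E_J$, where
\begin{equation}\label{e:cycle}
E_0=0,\qquad E_l=S_l'\bigl(I-P_l(I-E_{l-1}^\mu)P_l^\dagger\bigr)S_l .
\end{equation}

The LFA takes $\alpha=1$ on $\R^d$ and replaces $V_l$ by the space $V_l(\theta)$ of complex grid functions with $u(x+He_j)=e^{i\theta_j}u(x)$, where $\theta\in(-\pi,\pi]^d$. The forms are integrated over one period. Then \eqref{e:cycle} defines the \emph{symbol} $\widehat E(\theta)$, a matrix that does not depend on $H$. For $\theta=0$ we work modulo constants. The symbols are uniformly bounded in the energy norm, and we set
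\[
\Sigma=\overline{\bigcup_{\theta\ne0}\spec\widehat E(\theta)},\qquad \rlfa=\max_{\lambda\in\Sigma}|\lambda| .
\]
We call the LFA \emph{exact} for a problem and a cycle if $\rho(E)\le\rlfa$ for all $H$ and $\rho(E)\to\rlfa$ as $H\to0$.

\begin{lem}\label{l:zero}
The spectrum of $\widehat E(0)$ is contained in $\Sigma$.
\end{lem}
\begin{proof}
Let $H=1$ and $\theta=se_1$. Write the nodal values of $u\in V_l(\theta)$ as $e^{isx_1}(t/s+w)$, with $t\in\mathbb{C}$ and $w$ periodic of mean zero. As $s\to0$, $a_l(u)$ tends to the positive definite form $|t|^2+a_l(w)$. Interpolation and relaxation change $e^{isx_1}$ by $O(s^2)$. Hence, in the coordinates $(t,w)$, they converge to block diagonal operators whose second block is the corresponding operator for $\theta=0$. The same follows for $P_l^\dagger$ and for $\widehat E(\theta)$, and eigenvalues depend continuously on the matrix.
\end{proof}

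\subsection{Folding the problem onto one cube}

Let $Q=[0,1]^d$, and let $G$ be the group generated by the reflections $r_F$ in the facets $F$ of $Q$. For each block $K$ there is exactly one $g_K\in G$ with $g_KQ=K$. Let $X$ be the Euclidean space with orthonormal basis $(e_K)$. To a function $u$ on $\Omega$ we associate
\[
U:Q\to X,\qquad U(x)=\sum_K\sqrt{\alpha_K}\;u|_K(g_Kx)\,e_K .
\]
If $K$ and $K'$ share the facet $g_KF$, then $g_K=g_{K'}$ on $F$. Thus the continuity and Dirichlet conditions say exactly that $U(F)\subset X_F$ for all $F$. Here $X_F$ is spanned by the vectors $\sqrt{\alpha_K}e_K+\sqrt{\alpha_{K'}}e_{K'}$ for blocks joined along $g_KF$, and by the vectors $e_K$ for which $g_KF$ is a Neumann facet.

\begin{definition}
A \emph{configuration} $\cX$ is a Euclidean space $X\neq\{0\}$ with a subspace $X_F$ for each facet $F$ of $Q$, such that $\bigcap_FX_F=\{0\}$. Let $\Pi_F$ be the orthogonal projection onto $X_F$. The configuration is \emph{regular} if $\Pi_F$ and $\Pi_{F'}$ commute whenever $F$ and $F'$ are not parallel.
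\end{definition}

For a configuration, let $\cV$ be the space of $U\in H^1(Q;X)$ whose trace on each $F$ takes values in $X_F$. It contains no nonzero constant, so the Poincar\'e inequality holds on it. Let $V_l$ consist of its piecewise multilinear elements, and define the forms and the cycle as before, with $\alpha=1$. The map $u\mapsto U$ preserves both forms and commutes with $P_l$ and $Z$. Hence the cycle for \eqref{e:pde} is the cycle for its configuration, and from now on we work with configurations. If $X$ is an orthogonal sum of subspaces invariant under all $\Pi_F$, then all operators split accordingly.

\subsection{Singular exponents}\label{s:exponents}

Let $F$ and $F'$ be nonparallel facets. By Jordan's normal form (see~\cite{Hal69}), $X$ is an orthogonal sum of lines and planes invariant under $\Pi_F$ and $\Pi_{F'}$, where $X_F$ and $X_{F'}$ meet each plane in two lines at an angle $\varphi\in(0,\pi/2)$. We call the numbers
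\[
\gamma=2\varphi/\pi\in(0,1),
\]
for all pairs $F,F'$, the \emph{singular exponents} of $\cX$. A configuration is regular if and only if it has none.

These are the usual exponents of the differential problem (cf.~\cite{Kel75}). Indeed, use a coordinate $z=re^{i\vartheta}$, $0\le\vartheta\le\pi/2$, transversal to $F\cap F'$. Identify an invariant plane with $\mathbb{C}$, viewed as a real space, so that the constraints read
\begin{equation}\label{e:corner}
U\in\R\ \text{ for }\vartheta=0,\qquad U\in e^{i\pi\gamma/2}\R\ \text{ for }\vartheta=\pi/2 .
\end{equation}
The natural boundary condition is that $\partial_\vartheta U$ is orthogonal to these lines. The eigenfunctions of $-\partial_\vartheta^2$ are then $e^{i(\gamma+2k)\vartheta}$, $k\in\mathbb{Z}$. So $z^\gamma$ is, up to a factor, the only homogeneous harmonic function of degree in $(0,1)$ that satisfies the boundary conditions. Invariant lines give only integer degrees.

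To find the exponents of \eqref{e:pde}, group the blocks that are connected by joins along images of $F$ and $F'$. Each group, called a \emph{fan}, consists of at most four blocks around a face of codimension two.

\begin{lem}\label{l:fans}
Problem \eqref{e:pde} is regular if and only if every fan is one of the following:
\begin{enumerate}
\item[(a)] a single block;
\item[(b)] two blocks with the same type of boundary condition on their two coplanar facets at that face;
\item[(c)] a closed ring of four blocks whose coefficients, in cyclic order, satisfy $\alpha_1\alpha_3=\alpha_2\alpha_4$.
\end{enumerate}
Any other closed ring has exactly one singular exponent, given by
\begin{equation}\label{e:ring}
\cos\frac{\pi\gamma}2=\frac{|\alpha_1\alpha_3-\alpha_2\alpha_4|}{\sqrt{(\alpha_1+\alpha_2)(\alpha_2+\alpha_3)(\alpha_3+\alpha_4)(\alpha_4+\alpha_1)}} .
\end{equation}
\end{lem}
\begin{proof}
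Both projections are block diagonal with respect to the fans, and they commute on a single block. For two blocks, one subspace is spanned by $(\sqrt{\alpha_1},\sqrt{\alpha_2})$ and the other is a coordinate subspace. The projections commute exactly when the latter is $\{0\}$ or $\R^2$. In an open chain with consecutive blocks $1,2,3$, exactly one of $\Pi_F\Pi_{F'}e_1$ and $\Pi_{F'}\Pi_Fe_1$ has a nonzero third component. For a closed ring, the subspaces are two planes that meet in a line. The cosine of their remaining angle is the modulus of the determinant of the inner products between their normalized spanning vectors. This is the right side of \eqref{e:ring}.
\end{proof}

\section{Regular problems}

The next theorem extends the result of~\cite{RGZ}, which concerns the case $\dim X=1$.

\begin{thm}\label{t:regular}
For a regular configuration and any cycle, $\spec E\subset\Sigma$ for every $H$, and $\spec E\to\Sigma$ in the Hausdorff distance as $H\to0$. In particular, the LFA is exact.
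\end{thm}
\begin{proof}
The group $G$ is a product of $d$ infinite dihedral groups. Its defining relations are $r_F^2=1$ and $r_Fr_{F'}=r_{F'}r_F$ for nonparallel $F,F'$. By regularity, $\sigma(r_F)=2\Pi_F-I$ defines an orthogonal representation of $G$. We complexify $X$ and let $G$ act on $X$-valued grid functions on $\R^d$ by
\[
(g\cdot W)(x)=\sigma(g)W(g^{-1}x).
\]
The operators $A_l$, $P_l$, $P_l^*$ and $Z$ of the infinite grid commute with this action.

Extend $U\in V_l$ by $\widetilde U(gx)=\sigma(g)U(x)$ for $x\in Q$. This is well defined, because the stabilizer of $x$ is generated by the $r_F$ with $x\in F$, and the corresponding $\sigma(r_F)$ fix $U(x)$. The extension maps $V_l$ onto the space of $G$-invariant grid functions. It multiplies both forms by $2^d$ when they are integrated over $[-1,1]^d$. Consequently it intertwines $A_l$, $P_l$, $P_l^*$ and $Z$ with the operators of the infinite grid. In the terminology of~\cite{RGZ}, all these pairs are LFA-compatible.

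The translations by $2e_j$ belong to $G$ and are represented by commuting unitary matrices. Let $X^\theta$ be their joint eigenspace for the eigenvalues $e^{2in\theta_j}$. The functions invariant under the action of these translations form the finite sum
\[
\mathcal{W}_l=\bigoplus_\theta V_l(\theta)\otimes X^\theta .
\]
No nonzero $\widetilde U$ is constant. So $V_J$ embeds as an invariant subspace in $\mathcal{W}_J$ modulo constants, where the cycle acts as $\bigoplus_\theta\widehat E(\theta)\otimes I$. Lemma~\ref{l:zero} gives $\spec E\subset\Sigma$.

Conversely, suppose that $X^\theta\ne\{0\}$ and that no $\theta_j$ equals $0$ or $\pi$. The $2^d$ elements of $G$ that fix the origin map the summand $\theta$ to distinct summands. Summing over these elements shows that the $G$-invariant functions project onto the whole summand $\theta$. This projection intertwines $E$ with $\widehat E(\theta)\otimes I$, so $\spec\widehat E(\theta)\subset\spec E$. The frequencies with $X^\theta\neq\{0\}$ contain a grid of spacing $\pi/n$. Since $\widehat E$ is continuous for $\theta\ne0$ and $\Sigma$ is compact, the convergence follows.
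\end{proof}

\section{The limit of the V-cycle convergence factor}

We now allow arbitrary configurations and restrict the cycle.

\begin{definition}
A cycle is a \emph{symmetric V-cycle} if $\mu=1$, $S_l'$ consists of the steps of $S_l$ in reverse order, every parity class is relaxed at least once, and every step satisfies $0<\omega h_l^2\|ZA_lZ\|<2$ on the infinite grid.
\end{definition}

This includes damped Jacobi and multicolor Gauss--Seidel or SOR smoothing. In this section $C$ depends only on $d$ and the smoother. We write $\|\cdot\|$, $|\cdot|_1$ and $\|\cdot\|_1$ for the $L^2$ norm, the $H^1$ seminorm and the $H^1$ norm.

A \emph{cone} $\cC$ is a set obtained from $\R^d$ by restricting some of the coordinates, possibly none, to half-lines with endpoints in $H\mathbb{Z}$, together with a space $X$ and a subspace $X_F$ for each facet. On a cone, $V_l$ consists of the constrained grid functions with square summable nodal values, and $A_l$, $P_l$, $S_l$, $S_l'$ are defined as before. Each vertex $p$ of $Q$ determines a cone $\cC_p$, which retains the facets of $\cX$ through $p$.

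\subsection{A variational formula}

Write $S_l=(I-R_mA_l)\cdots(I-R_1A_l)$ with $R_t=\omega_th_l^2Z_t$, and put
\[
M_l=\sum_{t=1}^mY_t^*(2R_t-R_tA_lR_t)Y_t,\qquad Y_1=I,\quad Y_{t+1}=(I-A_lR_t)Y_t .
\]
Telescoping gives $S_l'S_l=I-M_lA_l$, and hence $a_l(w)=a_l(S_lw)+(M_lA_lw,A_lw)_l$.

\begin{lem}\label{l:smoother}
On every configuration and every cone, $C^{-1}h_l^2\le M_l\le Ch_l^2$, and
\begin{align}
\|(I-S_l')u\|&\le Ch_l^2\|A_lu\|\le Ch_l|u|_1, && u\in V_l,\label{e:step}\\
a_l(S_l'u+z)&\le a_{l-1}(u)+(M_l^{-1}z,z)_l, && u\in V_{l-1},\ z\in V_l.\label{e:energy}
\end{align}
\end{lem}
\begin{proof}
Even reflection of each component shows that $\|Z_tA_lZ_t\|$ is at most its value on the infinite grid. Thus $2R_t-R_tA_lR_t\ge C^{-1}h_l^2Z_t$. Since $g=Y_tg+\sum_{s<t}A_lR_sY_sg$ and every node is relaxed,
\[
\|g\|\le C\sum_t\|Z_tg\|\le C\sum_t\|Z_tY_tg\| .
\]
This gives the lower bound on $M_l$. The upper bound and \eqref{e:step} follow from $\|A_l\|\le Ch_l^{-2}$ by expanding the products. Finally, by the Cauchy--Schwarz inequality,
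\[
a_l(S_l'u+z,w)=a_l(u,S_lw)+(z,A_lw)_l\le\bigl(a_l(u)+(M_l^{-1}z,z)_l\bigr)^{1/2}a_l(w)^{1/2}.
\]
With \eqref{e:forms} this proves \eqref{e:energy}.
\end{proof}

A \emph{decomposition} of $v\in V_J$ is a sequence $u_l\in V_l$, $0\le l\le J$, with $u_J=v$. Its \emph{cost} is
\[
a_0(u_0)+\sum_{l=1}^J(M_l^{-1}z_l,z_l)_l,\qquad z_l=u_l-S_l'u_{l-1}.
\]
Let $N(v)$ be the infimum of the costs. Let $\kappa$ be the supremum of $N(v)/a_J(v)$ over all $v\ne0$ of bounded support. By \eqref{e:energy}, $\kappa\ge1$.

\begin{lem}\label{l:kappa}
For a configuration, $\rho(E)=1-1/\kappa$.
\end{lem}
\begin{proof}
We have $E_l=I-B_lA_l$, where $B_0=A_0^{-1}$ and $B_l=M_l+(S_l'P_l)B_{l-1}(S_l'P_l)^*$. For positive definite $M$, $B$ and any $Y$,
\[
\bigl((M+YBY^*)^{-1}v,v\bigr)=\min_u\,\bigl[(B^{-1}u,u)+(M^{-1}(v-Yu),v-Yu)\bigr].
\]
By induction, $N(v)=(B_J^{-1}v,v)_J$. Hence the eigenvalues of $B_JA_J$ are at most $1$, and the smallest is $1/\kappa$.
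\end{proof}

For a cone we \emph{define} $\rho_J(\cC)=1-1/\kappa$. By scaling, this number does not depend on $H$. Decomposing $v$ into its nodal interpolants shows that $\kappa$ is finite for each $J$.

\subsection{Localization}

In this subsection we rescale to $H=1$, so that a configuration lives on $[0,n]^d$. The product of a scalar function with an element of $V_l$ is taken at the nodes of level $l$. The point of the next lemma is that its constants do not depend on $J$.

\begin{lem}\label{l:glue}
There is $r_0$, depending only on $d$ and the smoother, with the following property. Let $\cX,\cX_1,\dots,\cX_k$, $k\le2^d$, be configurations or cones with the same space $X$. Let $\chi_i\in C^2(\R^d)$ satisfy
\[
\sum_i\chi_i^2=1,\qquad |\nabla\chi_i|+|\nabla^2\chi_i|\le\delta\le1,
\]
and have vanishing normal derivatives on the facets of $\cX$. Suppose that $\cX_i$ coincides with $\cX$ within distance $r_0$ of the support of $\chi_i$. Then, for all $v_i\in V_J(\cX_i)$,
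\[
N_{\cX}\Bigl(\sum_i\chi_iv_i\Bigr)^{1/2}\le(1+C\delta)\Bigl(\sum_iN_{\cX_i}(v_i)\Bigr)^{1/2}+C\delta\sum_i\|v_i\| .
\]
\end{lem}
\begin{proof}
The operators $S_l'P_l$ and $M_l$ only couple nodes at distance $O(h_l)$. We choose $r_0$ so that, near the support of $\chi_i$, they are the same for $\cX$ and $\cX_i$.

Take a decomposition $(u_l^i)$ of $v_i$ with cost $q_i^2$, and put $b=\sum_i(q_i+\|v_i\|)$. Lemma~\ref{l:smoother} gives $|u_l^i|_1\le q_i$ and $\|u_l^i-u_{l-1}^i\|\le Ch_lq_i$. Hence $\|u_l^i\|_1\le Cb$ for all $l$. We decompose $\sum_i\chi_iv_i$ by $u_l=\sum_i\chi_iu_l^i$. Then
\[
z_l=\sum_i\chi_iz_l^i+y_l,\qquad y_l=\sum_i(\chi_iS_l'P_l-S_l'P_l\chi_i)u_{l-1}^i .
\]

We first estimate $y_l$. The value of $A_lu$ at a node $x$ is obtained by applying the interior stencil $(s_{xy})$ to the even reflection of $u$ and projecting onto $\bigcap_{F\ni x}X_F$. For $\chi=\chi_i$, the commutator $(A_l\chi-\chi A_l)u$ at $x$ is therefore the projection of
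\[
u(x)\sum_ys_{xy}\bigl(\chi(y)-\chi(x)\bigr)+\sum_ys_{xy}\bigl(\chi(y)-\chi(x)\bigr)\bigl(u(y)-u(x)\bigr).
\]
The stencil is $O(h_l^{-2})$ and annihilates affine functions. The gradient of the even reflection of $\chi$ has Lipschitz constant $O(\delta)$. So the first sum is $O(\delta)$, and we obtain the first of the bounds
\[
\|(A_l\chi-\chi A_l)u\|\le C\delta\|u\|_1,\qquad \|(P_l\chi-\chi P_l)u\|\le C\delta h_l^2\|u\|_1 .
\]
The second follows in the same way, since the interpolation weights are $O(1)$ and reproduce affine functions. Each $R_t$ is $O(h_l^2)$ and commutes with $\chi$, and each relaxation step is bounded in $L^2$ and in $H^1$. Thus $\|y_l\|\le C\delta h_l^2b$, and
\begin{equation}\label{e:g1}
\sum_l(M_l^{-1}y_l,y_l)_l\le C\delta^2b^2\sum_lh_l^2\le C\delta^2b^2 .
\end{equation}

Next, the operator $\sum_i\chi_iM_l\chi_i-M_l=\sum_i\chi_i(M_l\chi_i-\chi_iM_l)$ has norm at most $C\delta h_l^3$. Hence $\sum_i(M_l\chi_ig,\chi_ig)_l\le(1+C\delta)(M_lg,g)_l$ for $g\in V_l(\cX)$. Put $z=\sum_i\chi_iz_l^i$, and apply the Cauchy--Schwarz inequality to $(z,g)_l=\sum_i(z_l^i,\chi_ig)_l$ with $g=M_l^{-1}z$. This gives
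\begin{equation}\label{e:g2}
(M_l^{-1}z,z)_l\le(1+C\delta)\sum_i(M_l^{-1}z_l^i,z_l^i)_l,
\end{equation}
where the $i$-th term is computed in $\cX_i$.

Finally, replace $\chi_i$ on each coarsest cell by its value at the center and use $\sum_i\chi_i^2=1$. We get
\begin{equation}\label{e:g3}
a_0(u_0)^{1/2}\le\Bigl(\sum_ia_0(u_0^i)\Bigr)^{1/2}+C\delta b .
\end{equation}
By \eqref{e:g1}--\eqref{e:g3} and the triangle inequality, the square root of the cost of $(u_l)$ is at most $(1+C\delta)(\sum_iq_i^2)^{1/2}+C\delta b$. Taking infima completes the proof.
\end{proof}

We record a special case. Suppose that a cone $\cC$ coincides with $\cX$ in a ball of large radius $r$ whose center lies on all facets of $\cC$. Let $v$ be supported in the concentric ball of radius $r/4$. Two radial cutoffs, with $v_1=v$ in $\cX$ and $v_2=0$ in $\cC$, give
\begin{equation}\label{e:transfer}
N_{\cC}(v)^{1/2}\le(1+C/r)N_{\cX}(v)^{1/2}+C\|v\|/r .
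\end{equation}

To \emph{delete} a facet of a cone means to replace its half-line by $\R$ and to drop its constraint.

\begin{lem}\label{l:cones}
For an orthogonal sum of cones, $\rho_J$ is the maximum over the summands. Deleting a facet $F$ does not increase $\rho_J$. It leaves $\rho_J$ unchanged if $\Pi_F$ commutes with the projections of the other facets.
\end{lem}
\begin{proof}
The first claim holds because $N$ and $a_J$ split. For the second, take $v$ of bounded support on the larger cone, translate it far from $F$ in the normal direction, and use \eqref{e:transfer}.

For the third, we may split $X$ and assume that $X_F=X$ or $X_F=\{0\}$. Let $\widetilde v$ be the even, respectively odd, extension of $v$ across $F$. The cost is convex and invariant under the corresponding reflection. So $N(\widetilde v)$ can be computed with decompositions of the same parity, which gives $N(\widetilde v)=2N(v)$. Also $a_J(\widetilde v)=2a_J(v)$. Hence deleting $F$ does not decrease $\rho_J$.
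\end{proof}

\subsection{The limit formula}

\begin{thm}\label{t:limit}
Fix a configuration $\cX$ and the smoother of a symmetric V-cycle. Let $E^{H,J}$ be the error operator with coarsest mesh size $H$ and $J+1$ levels, and put $\rho_J^*(\cX)=\max_p\rho_J(\cC_p)$, where $p$ runs over the vertices of $Q$. Then
\[
\lim_{H\to0}\ \sup_{J\ge1}\ \bigl|\rho(E^{H,J})-\rho_J^*(\cX)\bigr|=0 .
\]
\end{thm}
\begin{proof}
\emph{Lower bound.} For fixed $J$, \eqref{e:transfer} and Lemma~\ref{l:kappa} give $\liminf_{H\to0}\rho(E^{H,J})\ge\rho_J^*$. By \eqref{e:energy}, removing the coarsest level does not increase $N$. Hence $\rho_J^*$ is nondecreasing in $J$, and
\[
\rho(E^{H,J})\ge\rho(E^{H',J_0})\qquad\text{for }J\ge J_0,\quad H'=2^{J_0-J}H .
\]
Choosing $J_0$ with $\rho^*_{J_0}$ close to $\sup_J\rho_J^*$ shows that the lower bound is uniform in $J$.

\emph{Upper bound.} Put $\kappa^*=1/(1-\rho_J^*)\ge1$. If the bound fails, there are $\varepsilon>0$ and a sequence of pairs $(H,J)$ with $H\to0$ and $\kappa\ge(1+\varepsilon)\kappa^*$. Let $v$ maximize $N/a_J$ on $Q$, with $a_J(v)=1$. We claim that $\|v\|\to0$.

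Fix $w\in\cV$ that is piecewise multilinear on some dyadic mesh, so that $w\in V_0$ for small $H$. Then $A_lw$ vanishes at the nodes interior to the cells of that mesh and is $O(h_l^{-1})$ at the others. Thus $\|A_lw\|^2\le C_w/h_l$. The decomposition $u_l=w$, together with \eqref{e:step}, gives
\[
0\le N(w)-a_J(w)\le a_0(w)-a(w)+C_w\sum_lh_l\longrightarrow0 .
\]
The bilinear form of $N$ satisfies $N(v,w)=\kappa\,a_J(v,w)$. The Cauchy--Schwarz inequality for the nonnegative form $N-a_J$ therefore yields
\[
(\kappa-1)\,a_J(v,w)^2\le N(w)-a_J(w).
\]
Since $\kappa-1\ge\varepsilon$, we have $a_J(v,w)\to0$. The same inequality for $a_J-a$ gives $a_J(v,w)-a(v,w)\to0$. So any weak limit of the $v$ in $\cV$ is $a$-orthogonal to all such $w$. It also lies in their closure, and is therefore zero. Rellich's theorem proves the claim.

Let $\psi$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $\pi/2$ on $[2/3,\infty)$. For a vertex $p$, let $\chi_p(x)$ be the product of the factors $\cos\psi(x_j)$ for $p_j=0$ and $\sin\psi(x_j)$ for $p_j=1$. Freezing $\chi_p$ on each finest cell shows that
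\[
\Bigl(\sum_pa_J(\chi_pv)\Bigr)^{1/2}\le1+C\|v\| .
\]
After rescaling, Lemma~\ref{l:glue} applies to the cones $\cC_p$ and the functions $v_p=\chi_pv$, with $\delta=CH$. On $Q$ it reads
\[
\sqrt\kappa=N(v)^{1/2}\le(1+CH)\sqrt{\kappa^*}\,(1+C\|v\|)+C\|v\| .
\]
This contradicts $\kappa\ge(1+\varepsilon)\kappa^*$.
\end{proof}

For $d=2$, let $\varrho_J(\gamma)$ be the factor $\rho_J$ of the quadrant with $X=\mathbb{C}$ and the constraints \eqref{e:corner}. The \emph{model configuration} $\cM_\gamma$ has these constraints on the two sides of $Q$ through the origin, and $X_F=\{0\}$ on the other two.

\begin{thm}\label{t:universal}
Consider a symmetric V-cycle. Every cone satisfies $\rho_J(\cC)\ge\rlfa$, with equality if its projections commute. For $d=2$ and every configuration, formula \eqref{e:main} holds uniformly in $J$. In particular, $\varrho_J(\gamma)$ is the limit of the convergence factor for $\cM_\gamma$.
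\end{thm}
\begin{proof}
By Lemma~\ref{l:cones}, $\rho_J(\cC)\ge\rho_J(\R^d)$, with equality if the projections commute. Theorems~\ref{t:regular} and~\ref{t:limit}, applied to the scalar Dirichlet problem on $Q$, then give $\rho_J(\R^d)=\rlfa$. For $d=2$, each $\cC_p$ is an orthogonal sum of scalar cones and of quadrants \eqref{e:corner}, one for each singular exponent at $p$. The remaining claims follow from Lemma~\ref{l:cones} and Theorem~\ref{t:limit}.
\end{proof}

\section{Singular problems}

It remains to show that the singular exponents do affect the limit. In this section we consider the V-cycle with $\nu\ge1$ damped Jacobi steps,
\begin{equation}\label{e:jacobi}
S_l=S_l'=(I-\omega h_l^2A_l)^\nu,\qquad 0<\omega h_l^2\|A_l\|\le1\ \text{ on the infinite grid}.
\end{equation}
The constants $c,C>0$ may depend on $d$, $\gamma$ and $\omega$, but not on $\nu$, $J$ or the mesh. We index the levels by their mesh size and write $\|u\|_a=a_h(u)^{1/2}$. The operator $T_h=I-P_hP_h^\dagger$ satisfies $0\le T_h\le I$ in the energy inner product, and
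\begin{equation}\label{e:rec}
E_h=S_h\bigl(T_h+P_hE_{2h}P_h^\dagger\bigr)S_h .
\end{equation}
In particular, the two-grid factor is $\|T_h^{1/2}S_h\|_a^2$.

For $U\in\cV$ put
\[
\Delta_h(U)=\min_{w\in V_h}\bigl[\,|U-w|_1^2+a_h(w)-a(w)\bigr].
\]
The minimizer $e_h$ solves $a_h(e_h,w)=a(U,w)$ for all $w\in V_h$. Hence $P_h^\dagger e_h=e_{2h}$, and
\begin{equation}\label{e:delta}
\Delta_h(U)=|U|_1^2-\|e_h\|_a^2,\qquad \|T_h^{1/2}e_h\|_a^2=\Delta_{2h}(U)-\Delta_h(U).
\end{equation}
On each cell, $a_h(w)-a(w)$ is at most $C$ times the squared $L^2$ distance of $\nabla w$ from the constants. We say that $U$ has \emph{source} $g\in L^2$ if $a(U,w)=\int g\cdot w$ for all $w\in\cV$. Every $u\in V_h$ equals $e_h$ for some $U$ whose source satisfies $\|g\|\le C\|A_hu\|$. Indeed, it suffices to take $g\in V_h$ with $\int g\cdot w=(A_hu,w)_h$ for all $w\in V_h$.

\begin{lem}\label{l:approx}
For the configuration $\cM_\gamma$, let $U\in\cV$ have source $g$, let $u\in V_h$, and let $h\le L\le1$. Then
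\begin{align}
\Delta_h(U)^{1/2}&\le C(h/L)^\gamma\bigl(|U|_1+L\|g\|\bigr),\label{e:ap1}\\
\|T_h^{1/2}u\|_a&\le C(h/L)^\gamma\bigl(\|u\|_a+L\|A_hu\|\bigr).\label{e:ap2}
\end{align}
\end{lem}
\begin{proof}
Both bounds are trivial unless $h/L$ is small. Put $b=|U|_1+L\|g\|$, and let $y(r)$ be the $L^2$ norm of $\nabla U$ on $Q\cap\{|z|<r\}$. We estimate $y$ by the argument of Piccinini and Spagnolo~\cite{PS72}. The eigenfunctions in Section~\ref{s:exponents} give
\begin{equation}\label{e:angular}
\gamma^2\int|U|^2\,d\vartheta\le\int|\partial_\vartheta U|^2\,d\vartheta
\end{equation}
on almost every arc $|z|=r<1$. By Green's formula and \eqref{e:angular},
\[
y^2=\int_{|z|=r}U\cdot\partial_rU+\int_{|z|<r}g\cdot U\le\frac r\gamma\,yy'+\frac r\gamma\,\|g\|\,y .
\]
Hence $(r^{-\gamma}y)'\ge-r^{-\gamma}\|g\|$ where $y>0$. Integration from $r$ to $L$ gives $y(r)\le C(r/L)^\gamma b$ for $r\le L$. For $r>L$ this bound is trivial.

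The projections commute at every boundary point other than the origin. Near such a point, $U$ extends by reflection, as in Theorem~\ref{t:regular}, to a solution of Poisson's equation. The interior $H^2$ estimate on the annuli of radii $r=2^jh$ yields
\[
h^2\int_{|z|>h}|\nabla^2U|^2\le C\sum_{j\ge0}4^{-j}\,y(2^{j+2}h)^2+Ch^2\|g\|^2\le C(h/L)^{2\gamma}b^2,
\]
because $\gamma<1$.

Let $w\in V_h$ vanish at the origin and interpolate $U$ at all other nodes. By the Bramble--Hilbert lemma and the last bound, the cells other than $[0,h]^2$ contribute at most $C(h/L)^{2\gamma}b^2$ to $|U-w|_1^2+a_h(w)-a(w)$. The contribution of $[0,h]^2$ is at most $2y(2h)^2$ plus $C$ times the squares of the three remaining nodal values of $w$. Sobolev's inequality on the adjacent cells and \eqref{e:angular} bound these values by
\[
Cy(3h)+Ch\|\nabla^2U\|_{L^2(|z|>h)}\le C(h/L)^\gamma b .
\]
This proves \eqref{e:ap1}.

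Now choose $U$ with $e_h=u$ and $\|g\|\le C\|A_hu\|$. Since $h/L$ is small, the first identity in \eqref{e:delta} and \eqref{e:ap1} give $|U|_1\le C(\|u\|_a+L\|g\|)$. The second identity, with \eqref{e:ap1} for $2h$, gives \eqref{e:ap2}.
\end{proof}

\begin{thm}\label{t:rate}
For $d=2$, the smoother \eqref{e:jacobi} and $\gamma\in(0,1)$,
\[
c\,\nu^{-\gamma}\le\varrho_J(\gamma)\le CJ\,\nu^{-\gamma}\qquad\text{for all }\nu,J\ge1 .
\]
\end{thm}
\begin{proof}
By Theorem~\ref{t:universal} we may work with $\cM_\gamma$. The spectrum of $A_h$ lies in $[c,Ch^{-2}]$. Let $u$ belong to the spectral subspace of $A_h$ for an interval $[t,2t)$. Then \eqref{e:ap2}, with $L$ comparable to $t^{-1/2}$, gives
\begin{equation}\label{e:band}
\|T_h^{1/2}u\|_a\le C(h^2t)^{\gamma/2}\|u\|_a .
\end{equation}
Summing over dyadic $t$, we find
\[
\|T_h^{1/2}S_h\|_a\le C\sum_t(h^2t)^{\gamma/2}e^{-\nu\omega h^2t}\le C\nu^{-\gamma/2}.
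\]
By \eqref{e:rec}, $\rho(E_h)\le C\nu^{-\gamma}+\rho(E_{2h})$, and the upper bound follows.

Since $\varrho_J\ge\varrho_1$, it suffices to prove the lower bound for two grids. For dyadic $L\le1$ let $U=\xi(|z|/L)(z/L)^\gamma$, where $\xi$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. This function satisfies the essential and the natural boundary conditions. We have $|U|_1\le C$, and its source satisfies $\|g\|\le C/L$. For $h\le L/4$,
\[
c_1(h/L)^{2\gamma}\le\Delta_h(U)\le C_1(h/L)^{2\gamma}.
\]
The upper bound is \eqref{e:ap1}. The lower bound follows by scaling on $[0,h]^2$, because $z^\gamma$ is not bilinear.

Fix an integer $k$ with $C_14^{-\gamma k}\le c_1/2$, and let $\eta\le1/4$ be dyadic. As $h$ decreases from $\eta L$ to $2^{-k}\eta L$, the quantity $\Delta_h(U)$ drops by at least $c_1\eta^{2\gamma}/2$. One of these $k$ refinements accounts for at least $1/k$ of the drop. By \eqref{e:delta}, there is thus a dyadic $h<\eta L$ such that
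\[
\|T_h^{1/2}e_h\|_a\ge c_2\eta^\gamma,\qquad\|e_h\|_a\le C,\qquad\|A_he_h\|\le C/L .
\]
The spectral component of $e_h$ in $[t,2t)$ has energy norm at most $C(L^2t)^{-1/2}$. By \eqref{e:band}, its image under $T_h^{1/2}$ has norm at most $C\eta^\gamma(L^2t)^{(\gamma-1)/2}$. Since $\gamma<1$, these bounds decay geometrically over dyadic $t$. Hence there is $t_0$, independent of $\eta$ and $L$, such that the component $e$ of $e_h$ in $[0,t_0L^{-2})$ satisfies $\|T_h^{1/2}e\|_a\ge c_2\eta^\gamma/2$.

Choose the largest dyadic $\eta\le1/4$ with $\nu\omega\eta^2t_0\le1/2$. Then $S_h\ge1/2$ on that spectral subspace, so $e=S_hw$ with $\|w\|_a\le C$. Therefore
\[
\|T_h^{1/2}S_h\|_a^2\ge c\eta^{2\gamma}\ge c\nu^{-\gamma}.
\]
As $L\to0$ we have $h\to0$, and the left side tends to $\varrho_1(\gamma)$.
\end{proof}

We can now characterize the validity of the LFA in any dimension.

\begin{thm}\label{t:dichotomy}
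Let $d\ge2$ and $J\ge1$. The LFA is exact for all cycles with $J+1$ levels if and only if the configuration is regular. If it has a singular exponent $\gamma$, then the V-cycle with the smoother \eqref{e:jacobi} satisfies
\[
\lim_{H\to0}\rho(E)\ge c\,\nu^{-\gamma},\qquad\text{whereas}\qquad\rlfa\le C\nu^{-1},
\]
with constants independent of $\nu$ and $J$.
\end{thm}
\begin{proof}
In view of Theorem~\ref{t:regular}, it suffices to prove the two estimates.

Let $\cC$ be the product of the quadrant \eqref{e:corner} with $\R^{d-2}$. Take a vertex on the two facets that produce $\gamma$, and delete the other facets of its cone. The result has $\cC$ as a summand, so $\rho_J^*(\cX)\ge\rho_J(\cC)$ by Lemma~\ref{l:cones}. Now let $\cX'$ have the constraints of $\cM_\gamma$ in the variables $x_1,x_2$, and $X_F=X$ on all other facets. By Lemma~\ref{l:cones}, $\rho_J^*(\cX')=\rho_J(\cC)$. In $\cX'$ the functions independent of $x_3,\dots,x_d$ form an invariant subspace, on which the cycle is the planar cycle for $\cM_\gamma$ with the same $\omega$. Theorems~\ref{t:limit}, \ref{t:universal} and~\ref{t:rate} give the first estimate.

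The second estimate follows from the classical argument of Braess and Hackbusch~\cite{BH83}. For the scalar Dirichlet problem on $Q$, $H^2$ regularity gives $\Delta_h(U)\le Ch^2\|g\|^2$. By \eqref{e:delta}, $T_h\le C_0\omega h^2A_h$ for some $C_0$. Put $\beta=C_0/(C_0+2\nu)$ and $D=\omega h^2A_h$. If $E_{2h}\le\beta I$, then \eqref{e:rec} gives
\[
E_h\le S_h\bigl(\beta I+(1-\beta)T_h\bigr)S_h\le\beta(I-D)^{2\nu}(I+2\nu D)\le\beta I .
\]
By induction $\rho(E)\le\beta$ for this problem, and Theorem~\ref{t:regular} gives $\rlfa\le\beta$.
\end{proof}

\section{Examples and extensions}\label{s:examples}

Consider a box without cracks, with one type of boundary condition on each side and a coefficient of product form $\alpha(x)=\alpha^{(1)}(x_1)\cdots\alpha^{(d)}(x_d)$. By Lemma~\ref{l:fans} this problem is regular. The ordinary LFA for the Laplacian is therefore exact for layered media, with any number of layers and any contrasts. Since $H=1$ is allowed, the bound $\rho(E)\le\rlfa$ holds even when each layer is only one coarsest cell thick.

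For a problem with a single singular point, the dependence on the exponent can be exact on every mesh.

\begin{thm}\label{t:transplant}
Let $d=2$ and $\Omega\subset[-1,1]^2$, with Dirichlet conditions on all facets that lie on the boundary of this square. For every cycle and every $H$, the operator $E$ is orthogonally similar to the direct sum of the error operators for $\cM_\gamma$, one for each singular exponent counted with multiplicity, and of an operator with spectrum in $\Sigma$.
\end{thm}
\begin{proof}
We have $X_F=\{0\}$ on the two sides of $Q$ away from the origin. Hence Jordan's decomposition at the origin splits the whole configuration. Its planes give the configurations $\cM_\gamma$. Its lines give regular configurations, to which Theorem~\ref{t:regular} applies.
\end{proof}

For the Dirichlet Laplacian on the L-shaped domain, the two subspaces are spanned by $e_1+e_2$ and $e_2+e_3$, so $\gamma=2/3$. For the checkerboard $\alpha_1=\alpha_3=q$, $\alpha_2=\alpha_4=1$, formula \eqref{e:ring} gives $\cos(\pi\gamma/2)=|q-1|/(q+1)$, and $q=3$ gives $\gamma=2/3$ again. For every cycle and every mesh, these two problems thus have the same eigenvalues outside $\Sigma$. If the convergence factor of one exceeds $\rlfa$, then the two factors are equal. The same holds for the following three problems, which all have $\gamma=1/2$:
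\begin{itemize}
\item the square with a Dirichlet crack from the midpoint of a side to the center;
\item the rectangle $(-1,1)\times(0,1)$ with a Neumann condition on one half of its lower side;
\item the checkerboard with $q=3+2\sqrt2$.
\end{itemize}

The model $\cM_\gamma$ is itself a problem of the form \eqref{e:pde}. Take the rectangle in the second item, with $\alpha=\cos^2(\pi\gamma/2)$ above the Neumann part and $\alpha=\sin^2(\pi\gamma/2)$ on the other block. By Theorem~\ref{t:universal}, this one-parameter family and the LFA determine the limiting factor of a symmetric V-cycle for every planar problem in our class. For instance, the Dirichlet Laplacian has the same limit $\varrho_J(2/3)$ on all nonconvex polygons made of blocks without cracks.

The arguments use reflection-invariant components and interfaces aligned with the coarsest grid. They do not cover lexicographic Gauss--Seidel or curved boundaries. We also leave open whether $\varrho_J$ is monotone in $\gamma$, and whether \eqref{e:main} holds for nonsymmetric cycles.

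\begin{thebibliography}{99}

\bibitem{Bra77} A. Brandt, Multi-level adaptive solutions to boundary-value problems, Math. Comp. 31 (1977) 333--390.

\bibitem{ST82} K. St\"uben, U. Trottenberg, Multigrid methods: fundamental algorithms, model problem analysis and applications, in: Multigrid Methods, Lecture Notes in Math. 960, Springer, 1982, pp. 1--176.

\bibitem{RGZ} C. Rodrigo, F. J. Gaspar, L. T. Zikatanov, On the validity of the local Fourier analysis, J. Comput. Math. 37 (2019) 340--348; arXiv:1710.00408.

\bibitem{Bra94} A. Brandt, Rigorous quantitative analysis of multigrid. I. Constant coefficients two-level cycle with $L_2$-norm, SIAM J. Numer. Anal. 31 (1994) 1695--1730.

\bibitem{Ste90} R. Stevenson, On the validity of local mode analysis of multi-grid methods, Ph.D. thesis, Utrecht University, 1990.

\bibitem{Braess84} D. Braess, The convergence rate of a multigrid method with Gauss--Seidel relaxation for the Poisson equation, Math. Comp. 42 (1984) 505--519.

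\bibitem{BP93} J. H. Bramble, J. E. Pasciak, New estimates for multilevel algorithms including the V-cycle, Math. Comp. 60 (1993) 447--471.

\bibitem{Bre02} S. C. Brenner, Convergence of the multigrid V-cycle algorithm for second-order boundary value problems without full elliptic regularity, Math. Comp. 71 (2002) 507--525.

\bibitem{DMP88} N. Decker, J. Mandel, S. Parter, On the role of regularity in multigrid methods, in: S. F. McCormick (Ed.), Multigrid Methods: Theory, Applications, and Supercomputing, Marcel Dekker, 1988.

\bibitem{BR18} M. Bolten, H. Rittich, Fourier analysis of periodic stencils in multigrid methods, SIAM J. Sci. Comput. 40 (2018) A1642--A1668.

\bibitem{KRGO} P. Kumar, C. Rodrigo, F. J. Gaspar, C. W. Oosterlee, On local Fourier analysis of multigrid methods for PDEs with jumping and random coefficients, SIAM J. Sci. Comput. 41 (2019) A1385--A1413; arXiv:1803.08864.

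\bibitem{Ber92} P. B\'erard, Transplantation et isospectralit\'e. I, Math. Ann. 292 (1992) 547--559.

\bibitem{LPP06} M. Levitin, L. Parnovski, I. Polterovich, Isospectral domains with mixed boundary conditions, J. Phys. A 39 (2006) 2073--2082.

\bibitem{Hal69} P. R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381--389.

\bibitem{XZ02} J. Xu, L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, J. Amer. Math. Soc. 15 (2002) 573--597.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schr\"odinger Operators, Springer, 1987.

\bibitem{BS06} A. B\"ottcher, B. Silbermann, Analysis of Toeplitz Operators, 2nd ed., Springer, 2006.

\bibitem{Kel75} R. B. Kellogg, On the Poisson equation with intersecting interfaces, Applicable Anal. 4 (1974/75) 101--129.

\bibitem{PS72} L. C. Piccinini, S. Spagnolo, On the H\"older continuity of solutions of second order elliptic equations in two variables, Ann. Scuola Norm. Sup. Pisa (3) 26 (1972) 391--402.

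\bibitem{BH83} D. Braess, W. Hackbusch, A new convergence proof for the multigrid method including the V-cycle, SIAM J. Numer. Anal. 20 (1983) 967--975.

\end{thebibliography}

\end{document}
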